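# A Short Proof of Layer Assignment and Convergence in the Competitive Layer Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give elementary proofs of the two theorems of Wersing, Steil and Ritter on the Competitive Layer Model (CLM) with symmetric lateral weights. For positive self-coupling, one exchange identity shows that at an attractor an active neuron receives strictly more lateral feedback than all its competitors, so that each feature occupies at most one layer. If the input coupling exceeds every row sum of the positive lateral weights, one distance estimate shows that each trajectory converges to a single equilibrium. Neither an invariance principle nor a Łojasiewicz inequality is used. A bound for silent features in the original statement fails for negative inputs, and we prove it in a form valid for all inputs.

## 1 Introduction

A network that groups features by relaxation has two tasks: it has to *settle*, and its final state has to *assign* each feature to at most one group. For the CLM [7], both properties were stated with outlined proofs by Wersing, Steil and Ritter [9]. Their central result is the assignment theorem. A later paper [10] treats a linear threshold form of the model.

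The assignment proof in [9] has two parts. A second-order expansion about an equilibrium excludes two active neurons for one feature; such a pair is a forbidden set in the later terminology of [5]. An analysis of the active constraints then ranks the layers. This leaves open the case of a tie between an active and a silent neuron. Convergence is obtained in [9] from the Invariant Set Theorem, and only to the *set* of equilibria. For nonsmooth gradient systems of this kind, convergence to a point is known through Łojasiewicz inequalities [2,4]. Recent work on a related projected system uses error bounds to reach a component of the equilibrium set [8].

Here each theorem is reduced to one computation. For assignment we keep the perturbation direction of [9], but evaluate the energy change exactly and assume only *one* neuron to be active. The linear term then ranks the layers, the quadratic term makes the ranking strict, and uniqueness needs no argument of its own. For convergence we add to the energy half the squared distance from a cluster point of the trajectory. The idea of building a Lyapunov function around a cluster point is borrowed from Losert and Akin [6], who used relative entropy for the selection equation.

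## 2 Model Architecture

There are finitely many features $\mathbf r$, with inputs $h_{\mathbf r}\in\mathbb R$, and $L$ layers $\alpha$. A *state* $x$ is an array of activities $x_{\mathbf r\alpha}\ge0$, and the $L$ activities of one feature form its *row*. Given $J_1>0$ and symmetric weights $\mathsf f_{\mathbf{rr}'}=\mathsf f_{\mathbf r'\mathbf r}$, the energy is

$$E=\frac{J_1}{2}\sum_{\mathbf r}\Big(\sum_\alpha x_{\mathbf r\alpha}-h_{\mathbf r}\Big)^2-\frac12\sum_\alpha\sum_{\mathbf{rr}'}\mathsf f_{\mathbf{rr}'}x_{\mathbf r\alpha}x_{\mathbf r'\alpha}\ . \tag{1}$$

The *lateral feedback* $F$ and the total *drive* $G$ of a neuron are

$$F_{\mathbf r\alpha}=\sum_{\mathbf r'}\mathsf f_{\mathbf{rr}'}x_{\mathbf r'\alpha}\ ,\qquad G_{\mathbf r\alpha}=-\frac{\partial E}{\partial x_{\mathbf r\alpha}}=J_1\Big(h_{\mathbf r}-\sum_\beta x_{\mathbf r\beta}\Big)+F_{\mathbf r\alpha}\ . \tag{2}$$

Writing $i$ for a pair $(\mathbf r,\alpha)$, the dynamics is

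$$\dot x_i=\sigma_iG_i\ ,\qquad \sigma_i=\begin{cases}0&\text{if } x_i=0 \text{ and } G_i<0\ ,\\ 1&\text{otherwise}\ .\end{cases} \tag{3}$$

A *trajectory* is a locally absolutely continuous curve of states, defined for $t\ge0$, that satisfies (3) almost everywhere. All time derivatives are meant in this sense. Each state starts a unique trajectory, since this holds for every Lipschitz vector field projected onto the tangent cones of a closed convex polyhedron [3]. This well-posedness, implicit in [9], is the only result we import. By the chain rule,

$$\dot E=-\sum_i\sigma_iG_i^2\le0\ . \tag{4}$$

We use two notions:

- An *equilibrium* is a state with $G_i\le0$ for all $i$ and $G_i=0$ wherever $x_i>0$. These are the first-order conditions for a local minimum of $E$ over the states.
- An *attractor* is an equilibrium that is Lyapunov stable, or to which all trajectories from some neighbourhood converge. Either property suffices, so non-isolated stable states are included.

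## 3 Convergence and Stability Analysis

Our only dynamical tool compares distance with energy. For a fixed state $p$, put

$$D=\tfrac12\|x-p\|^2\ ,\qquad \Delta=E(x)-E(p)\ .$$

**Lemma 1.** *Every state $p$ is the centre of a closed ball $B$ of positive radius in which all trajectories satisfy*

$$|\dot D+2\Delta|\le-\dot E\ . \tag{5}$$

*Proof.* Let $u=x-p$. Choose $B$ so small that, for all states $x\in B$ and all $i$,

$$p_i>0\ \Rightarrow\ x_i>0\ ,\qquad |u_iG_i(p)|\le G_i(x)^2\ . \tag{6}$$

The second condition is trivial if $G_i(p)=0$. Otherwise it holds strictly at $x=p$, and hence nearby. By the first condition, $\sigma_i=0$ forces $x_i=p_i=0$, so $\sigma_iu_i=u_i$. Therefore

$$\dot D=\sum_iu_iG_i(x)\ ,\qquad 2\Delta=-\sum_iu_i\big(G_i(x)+G_i(p)\big)\ ,$$

where the second formula is the trapezoid rule, which is exact because $G$ is affine. Adding gives $\dot D+2\Delta=-\sum_i\sigma_iu_iG_i(p)$, and (5) follows from (6) and (4). $\square$

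**Theorem 1.** *If $J_1>s_{\mathbf r}:=\sum_{\mathbf r'}\max(\mathsf f_{\mathbf{rr}'},0)$ for all $\mathbf r$, then every trajectory converges to a single equilibrium.*

*Proof.* Take $M$ larger than all initial activities, with $(J_1-s_{\mathbf r})M>J_1h_{\mathbf r}$ for all $\mathbf r$. The first activity to reach $M$ would have drive $G_{\mathbf r\alpha}\le J_1(h_{\mathbf r}-M)+s_{\mathbf r}M<0$ at that moment, and so could not have been rising just before. Hence the trajectory is bounded, and $x(t_k)\to p$ for some state $p$ and some $t_k\to\infty$.

By (4), $\Delta\ge0$ along the trajectory. Thus $W=D+\Delta$ satisfies $D\le W$ and $W(t_k)\to0$, and (5) gives $\dot W\le-2\Delta\le0$ in $B$. Let $\rho$ be the radius of $B$. If $W(t_k)<\rho^2/2$, the trajectory cannot reach distance $\rho$ from $p$ after time $t_k$, because until then $D\le W\le W(t_k)$. So for all large $k$ we have $D(t)\le W(t_k)$ for every $t\ge t_k$, which proves $x(t)\to p$.

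If $p$ were not an equilibrium, some $i$ would have $G_i(p)>0$, or else $G_i(p)<0$ and $p_i>0$. In both cases $\sigma_i=1$ near $p$, so $\dot x_i\to G_i(p)\neq0$. This contradicts boundedness. $\square$

The bound by $M$ is the usual invariant box argument for threshold networks (cf. [10]). It is the only place where the hypothesis on $J_1$ enters. The assignment theorem does not need that hypothesis.

**Theorem 2.** *Let $\mathsf f_{\mathbf{rr}}>0$ for all $\mathbf r$. At every local minimum of $E$, and at every attractor, each row $\mathbf r$ has either*

*i) exactly one positive activity $x_{\mathbf r\alpha}=h_{\mathbf r}+F_{\mathbf r\alpha}/J_1$, where $F_{\mathbf r\alpha}>F_{\mathbf r\beta}$ for all $\beta\ne\alpha$, or*

*ii) no positive activity, and $F_{\mathbf r\alpha}\le-J_1h_{\mathbf r}$ for all $\alpha$. In particular, $F_{\mathbf r\alpha}\le0$ if $h_{\mathbf r}\ge0$.*

*Proof.* At a local minimum, let $x_{\mathbf r\alpha}>0$, and move a small amount $\eta>0$ of this activity to any other neuron $(\mathbf r,\beta)$ of the row. All row sums are preserved, so only the lateral term of (1) changes. Layer $\alpha$ contributes $\eta F_{\mathbf r\alpha}-\frac12\eta^2\mathsf f_{\mathbf{rr}}$ and layer $\beta$ contributes $-\eta F_{\mathbf r\beta}-\frac12\eta^2\mathsf f_{\mathbf{rr}}$. Hence

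$$0\le E_{\rm new}-E_{\rm old}=\eta\,\big(F_{\mathbf r\alpha}-F_{\mathbf r\beta}-\eta\,\mathsf f_{\mathbf{rr}}\big)\ , \tag{7}$$

and so $F_{\mathbf r\alpha}>F_{\mathbf r\beta}$. An active neuron therefore has the strictly largest feedback in its row, which at most one neuron can have. By (2), the formulas in i) and ii) are just the equilibrium conditions $G_{\mathbf r\alpha}=0$ and $G_{\mathbf r\alpha}\le0$.

It remains to check that an attractor $p$ is a local minimum. A trajectory that starts with $\Delta=-c<0$ keeps $\Delta\le-c$, so it does not converge to $p$. Nor does it stay in $B$, since there (5) gives $\dot D-\dot E\ge2c$, while $D-E$ is bounded on $B$. Such starting points therefore cannot lie arbitrarily close to an attractor. $\square$

The first paragraph of this proof covers everything that is argued for the assignment theorem in [9], and it is independent of Lemma 1. The second paragraph supplies a step that [9] takes for granted. It is an instability argument of Chetaev's classical type; the corresponding fact for unconstrained analytic gradient systems is proved in [1].

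## 4 Results for a Network with Two Features

Two small cases show how the statements above relate to those in [9]. Take two features, two layers, $J_1=3$ and all $\mathsf f_{\mathbf{rr}'}=1$. The hypotheses of both theorems hold.

First let $h=(2,2)$. For each $a\in[0,3]$, the state $x_{11}=x_{22}=a$, $x_{12}=x_{21}=3-a$ has all $F_{\mathbf r\alpha}=3$ and all $G_{\mathbf r\alpha}=0$. Equilibria can thus form a continuum, and convergence to a point does not follow merely from convergence to their set. At $a=3$ each row has a single active neuron, which is tied with a silent one. An argument that starts from two active neurons does not apply here, and the equilibrium conditions do not exclude the tie. Identity (7) does exclude it, since the exchange lowers the energy by $\eta^2$.

Now let $h=(2,-2)$, and consider the state with $x_{11}=3$ and all other activities zero. Its drives are $G_{11}=0$, $G_{12}=G_{21}=-3$ and $G_{22}=-6$. After a small perturbation, the three silent neurons return to zero within a time proportional to its size, and from then on $\dot x_{11}=6-2x_{11}$. The state is therefore asymptotically stable. Row 2 is silent, although $F_{21}=3>0$ and $h_2+F_{21}/J_1=-1\neq0$. So the bound $F_{\mathbf r\alpha}\le0$, printed in case ii) of [9] without restriction, can fail for negative inputs. Theorem 2 contains that bound for all $h_{\mathbf r}\ge0$ and gives the correct one otherwise.

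## 5 Conclusion

For symmetric weights with positive self-coupling, the assignment property of the CLM follows from the single identity (7). It replaces both the expansion about a doubly active equilibrium and the separate ranking of layers, and it also settles ties. For sufficiently strong input coupling, the estimate (5) yields convergence to a point by elementary calculus. Our proof of convergence is longer than the outline in [9], because it invokes no general convergence theorem and reaches a stronger conclusion. Unlike the Łojasiewicz method [2,4], it relies on the energy being quadratic, and we derive no convergence rates from it.
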